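# Greedy and Local Algorithms in the SLEEPING Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SLEEPING variant of the LOCAL model, a node spends energy only in the rounds in which it is awake. For $(\Delta+1)$-coloring and maximal independent set, problem-specific arguments give randomized algorithms with constant average awake complexity and polylogarithmic round complexity. We show that the same holds for every problem solved by a sequential greedy algorithm of constant locality, including maximal matching, $(2\Delta-1)$-edge-coloring, and distance-2 coloring. More generally, every sequential algorithm of locality $T$, and hence every $T$-round LOCAL algorithm, can be executed by a randomized algorithm with expected average awake complexity $O(1+\log T)$, in $T\cdot\mathrm{poly}\log n$ rounds with high probability. This holds in all graphs, with messages of unbounded size and a known upper bound $n$ on the number of nodes. We also prove that the dependence on $T$ is optimal, whatever the number of rounds. These bounds concern the average over the nodes, not the maximum.

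## 1 Introduction

We work in the SLEEPING model of Chatterjee, Gmyr, and Pandurangan [9], in its LOCAL version. The network is a graph $G=(V,E)$. Its nodes have distinct identifiers and private random sources, from which they may draw real numbers. They know an upper bound $n\ge 2$ on $|V|$. They start together and operate in synchronous rounds, with no limit on message size or on internal computation. An awake node may go to sleep until a round of its choice, and a message crosses an edge only if both endpoints are awake.

The *round complexity* of an execution is the time at which the last node terminates. Its *energy* is the number of awake rounds, summed over all nodes. Its *average awake complexity* is its energy divided by $|V|$.

Dufoulon, Fraigniaud, Rabie, and Zheng [11] single out one question as central to this model: can algorithms save energy without losing much time? They answer it for $(\deg+1)$-list-coloring, with $O(1)$ expected average awake complexity, $O(\log\log n)$ worst-case awake complexity, and $\mathrm{poly}\log n$ rounds. Their average bound relies on a special feature of coloring, namely that a random color trial lets a constant fraction of the nodes terminate. No such argument is available for maximal matching, where the average termination time can be $\Omega(\sqrt{\log n/\log\log n})$ [4]. For average awake complexity, we answer the question for all local problems at once.

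### 1.1 Our Results

We describe greedy algorithms using the SLOCAL model [15]. A *sequential algorithm of locality $T$* processes the nodes one at a time, in an arbitrary order. When it processes $v$, it reads the ball of radius $T$ around $v$, with its identifiers, inputs, random bits, and memories. It may then modify the memories in that ball. At the end, each node reads its output from its memory. A $T$-round LOCAL algorithm is a special case.

**Theorem 1.** *Let $\mathcal A$ be a sequential algorithm of locality $T\ge1$. There is a randomized (Las Vegas) algorithm that, in every graph, computes the outputs of $\mathcal A$ for some order of the nodes. This order is independent of the random bits of $\mathcal A$. In the SLEEPING LOCAL model, the algorithm has*

- *$O(1+\log T)$ expected average awake complexity;*
- *$T\cdot\mathrm{poly}\log n$ round complexity, with high probability.*

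The first bound depends neither on $n$ nor on the maximum degree $\Delta$. Applying the theorem to the obvious greedy algorithms, and to LOCAL algorithms, gives the following.

**Corollary 2.** *The following problems have Las Vegas algorithms in the SLEEPING LOCAL model with $O(1)$ expected average awake complexity and, with high probability, $\mathrm{poly}\log n$ round complexity:*

- *maximal matching;*
- *$(2\Delta-1)$-edge-coloring and its list version;*
- *for every fixed $k$, maximal independent set and $(\deg+1)$-list-coloring of the power graph $G^k$, and thus distance-2 coloring with $\Delta^2+1$ colors.*

*Moreover, every $\mathrm{poly}\log n$-round LOCAL algorithm can be executed with $O(\log\log n)$ expected average awake complexity, in $\mathrm{poly}\log n$ rounds with high probability.*

Ghaffari and Portmann [16] asked whether maximal matching admits constant average awake complexity. Corollary 2 answers their question for unbounded messages. Their own setting has $O(\log n)$-bit messages.

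In [11], the average awake complexity is bounded by the average round complexity. Our second theorem improves this inference exponentially, for every algorithm. As in [11], a node that has terminated sends no more messages.

**Theorem 3.** *Let $\mathcal A$ be a LOCAL algorithm that always stops within a known number $T$ of rounds. Let $\bar T\ge1$ be its expected average termination time on the given instance. Then $\mathcal A$ can be simulated exactly by a randomized SLEEPING LOCAL algorithm with $O(1+\log\bar T)$ expected average awake complexity, in $T\cdot\mathrm{poly}\log n$ rounds.*

Neither awake bound can be improved in general. This is witnessed by a coloring problem that is solvable in $T$ rounds.

**Theorem 4.** *Let $T\ge2$ divide $n$, and let $G$ consist of $n/T$ disjoint paths of $T$ nodes each. Consider a SLEEPING LOCAL algorithm that properly 2-colors $G$ with probability at least $9/10$, for every assignment of distinct identifiers from $\{1,\dots,n^3\}$. For some such assignment, its expected average awake complexity is $\Omega(\log T)$, regardless of its round complexity.*

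We make no claim about worst-case awake complexity, since our algorithm places a heavy load on a small fraction of the nodes. We have not optimized the constants or the exponent of $\log n$, which are large.

### 1.2 Related Work

Constant average awake complexity was first obtained for maximal independent set (MIS) in [9]. The round complexity was reduced to $O(\log n)$ in [16], which also treats approximate matching and vertex cover. List-coloring is treated in [11]. Each of these algorithms is tailored to its problem.

For worst-case awake complexity, MIS admits an $O(\log\log n)$ bound [12]. Barenboim and Maimon [5] solve every problem with $O(\log n)$ awake rounds. Balliu, Fraigniaud, Olivetti, and Rabie [3] obtain $O(\sqrt{\log n}\,\log^*n)$ for O-LOCAL, a class of greedy problems that does not contain distance-2 coloring. Both of these general results are deterministic, and use polynomially many rounds.

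Dani and Hayes [10] give a generic energy-saving transformation for radio networks, based on hierarchical clustering. Ghaffari and Trygub [17] compute shortest paths with polylogarithmic energy by using sparse covers at one scale to construct covers at the next. We borrow this bootstrapping idea. The new point is that each scale costs only $O(1)$ awake rounds per node on average.

We also use ball carving [2], partitions with random ranks and radii [7, 14], min-wise hashing [6], and the execution of sequential algorithms along a network decomposition [19, 15]. Lemma 7 is a weighted form of the sample-compression argument of Littlestone and Warmuth [20]. It plays a role similar to that of the sampling lemma of Karger, Klein, and Tarjan [18].

Logarithmic awake lower bounds on paths and rings are known for global problems [8, 1, 5]. Theorem 4 is a randomized, node-averaged bound of the same kind. With $O(\log n)$-bit messages, some problems need polynomial average awake complexity [13], so Theorem 1 does not extend to that setting in full generality.

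## 2 Distributed Simulation

In this section we prove Theorems 1 and 3. The construction has three parts.

- First, we assume that communication over distance $\rho$ has unit cost. At constant average cost, we partition the nodes into groups whose members can share their knowledge, and which contain most balls of radius $4\rho$. This is the main step.
- Second, we repeat this around the nodes whose balls were cut, until every ball of radius $2\rho$ has been inside a group. The expected number of participants decreases geometrically.
- Third, we use the groups to build a structure in which communication over distance $2\rho$ has constant average cost. After $O(\log T)$ doublings, the groups can execute $\mathcal A$.

For $v\in U\subseteq V$, let $B_U(v,r)$ be the ball of radius $r$ around $v$ in $G[U]$. In the first round, each node learns the identifiers of its neighbors. The *state* of a node is everything that it knows, and states are always transmitted in full.

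### 2.1 Protocols at a Given Scale

Let $\rho\ge1$ be an integer. A *$\rho$-protocol* maintains a stack of nested sets of nodes, with $V$ at the bottom. Each node knows which of these sets contain it. The nodes of the top set $U$ are *active*. There are three kinds of steps.

- **Exchange.** Every $v\in U$ learns the states of the nodes of $B_U(v,\rho)$.
- **Push.** Every $v\in U$ decides whether to join a set $U'\subseteq U$, which is put on the stack.
- **Pop.** The top set is removed.

The sequence of kinds is fixed in advance, as a function of $n$. The *activity* $b(v)$ is the number of exchanges and pushes at whose start $v$ is active. After $s$ consecutive exchanges, each active node $v$ knows the states in $B_U(v,s\rho)$.

A 1-protocol can be run directly in the SLEEPING model, with energy $O(|V|+\sum_v b(v))$. Larger values of $\rho$ are implemented in Section 2.4.

### 2.2 Partitioning at Constant Average Cost

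**Lemma 5.** *There is a randomized $\rho$-protocol with $O(\log^{12}n)$ steps that partitions the active set $U$ into groups, restores the stack, and satisfies the following.*

1. *Every node of $U$ learns its group, and the initial states of all members of this group.*
2. *The expected number of $v\in U$ such that $B_U(v,4\rho)$ is not contained in a group is at most $|U|/4$.*
3. $\mathbb E\sum_v b(v)^2=O(|U|)$.

*The hidden constants and the sequence of steps do not depend on $\rho$.*

The idea is as follows. Nodes look a constant number of steps away and choose leaders. Where balls are small, nearby nodes usually choose the same leader. Where balls are large, leaders are rare, and a sparse random sample of nodes suffices to tell which leaders should be grouped together. We therefore recurse on the sample, the leaders around it, and the paths joining them. This instance is so much smaller that its nodes can afford to look much further, while all other nodes sleep.

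**Instances.** Let $t_0$ be a sufficiently large absolute integer constant, and let $t_{i+1}=t_i^4$. Let $h$ be the least $i\ge0$ such that $e^{t_i}>n(n+1+i)$. Then $t_h=O(\log^4n)$.

An *instance of level $i$* consists of an active set $U$, a set $X\subseteq U$ of *terminals*, and weights $w:X\to[1,n+1+i]$. Fix such an instance, and write
$$t=t_i,\qquad m=t^2,\qquad W=w(X),\qquad B(x,r)=X\cap B_U(x,r\rho).$$

Each terminal $x$ draws an independent *clock*, exponentially distributed with rate $w(x)$. For $1\le j\le m$, the *leader* $\ell_j(x)$ is the terminal with the smallest clock in $B(x,4jt)$. Define
$$\Lambda_j(x)=\{\ell_j(y):y\in B(x,2t)\},\qquad \mu_j(x)=w\big(B(x,(4j-2)t)\big),$$
the latter also for $j=m+1$. We omit $x$ when it is clear. A pair $(x,j)$, with $1\le j\le m$, is

- *small* if $\mu_{j+1}<e^t$;
- *tame* if $\mu_j\ge e^t$ and $\min\{\mu_1,\mu_{j+1}/\mu_j\}\le\mu_j^{1/4}$;
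- *exceptional* otherwise.

The *class* of a tame pair is the integer $k=\lfloor\ln\mu_j\rfloor\ge t$. Types and classes do not depend on the clocks.

Algorithm 1 gives each terminal a *label*, which is a sequence of indices followed by the name of a terminal. Beforehand, each terminal $z$ of level 0 draws an independent uniform *priority* in $[0,1]$ for every level and every possible label ending with $z$. This table travels with all labels ending with $z$.

> **Algorithm 1.** $\mathrm{Label}_i(U,X,w)$, which returns a label $\pi(x)$ for each $x\in X$.
>
> 1. Draw the clocks, and perform $5t^3$ exchanges. Each terminal $x$ computes $\mu_j(x)$ and the leaders of the terminals in $B(x,2t)$, for all $j$.
> 2. Sample each tame pair $(x,j)$ independently, with probability $p(x,j)=\min\{1,w(x)e^{-k/2}\}$, where $k$ is its class. Set $\hat w(x,j)=w(x)/p(x,j)$ for sampled pairs, and $\hat w(x,j)=0$ for all other pairs.
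> 3. For each sampled pair $(x,j)$, node $x$ selects a shortest path in $G[U]$ to each member of $\Lambda_j(x)$. Perform $5t^3$ exchanges to inform the nodes of these paths. Let $U'$ be the set of these nodes, and $X'$ the set of endpoints of the paths. For $x\in X'$, set $w'(x)=1+\frac1m\sum_j\hat w(x,j)$.
> 4. If $i<h$, push $U'$, compute $\pi'=\mathrm{Label}_{i+1}(U',X',w')$, and pop. Set $\pi'(z)=(z)$ for all $z\in X\setminus X'$.
> 5. Perform $5t^3$ exchanges. Let $\pi_j(x)=(j,\pi'(\ell_j(x)))$.
> 6. Each terminal $x$ considers the indices $j$ for which $\pi_j$ is constant on $B(x,t)$. It chooses the one for which $\pi_j(x)$ has the smallest level-$i$ priority, or $j=1$ if there is none. It returns $\pi(x)=\pi_j(x)$.

All distances involved are at most $(4m+2)t\rho\le5t^3\rho$, so the exchanges provide the required information. For a sampled pair,
$$\hat w(x,j)=\max\{w(x),e^{k/2}\}\le\max\{w(x),\sqrt W\}\le n+1+i.$$
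Hence $(U',X',w')$ is an instance of level $i+1$. At level $h$ we have $W<e^t$, so no pair is tame and $X'=\varnothing$. The algorithm is thus well defined.

**Lemma 6.** *Every terminal $x$ has the following properties.*

1. *At most 8 pairs $(x,j)$ are exceptional.*
2. *The sum of $\Pr[|\Lambda_j|>1]$ over the small pairs $(x,j)$ is at most $t$.*
3. *If $(x,j)$ is tame of class $k$, then $\mathbb E|\Lambda_j|\le2e^{k/4}$. Moreover, with probability at least $1-e^{-k/4}$, all clocks in $\Lambda_j$ are at most $e^{-3k/4}$.*

*Proof.* At most one index satisfies $\mu_j<e^t\le\mu_{j+1}$. Every other exceptional index satisfies
$$0<\ln\mu_1\le\ln\mu_j<4\ln\mu_1\qquad\text{and}\qquad\ln\mu_{j+1}>\tfrac54\ln\mu_j.$$
Since $\mu_j$ is nondecreasing and $(5/4)^7>4$, there are at most 7 such indices. This proves item 1.

Call $B(x,(4j-2)t)$ the inner ball, and $B(x,(4j+2)t)$ the outer ball. Their weights are $\mu_j$ and $\mu_{j+1}$. For $y\in B(x,2t)$, the ball $B(y,4jt)$ contains the inner ball and is contained in the outer ball. If the smallest clock of the outer ball lies in the inner ball, then $|\Lambda_j|=1$. Therefore
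$$\Pr[|\Lambda_j|>1]\le1-\mu_j/\mu_{j+1}\le\ln(\mu_{j+1}/\mu_j).$$
The small indices form an initial segment, and $\mu_1\ge1$. So the sum telescopes to at most $t$, which proves item 2.

Let $\eta$ be the smallest clock of the inner ball. It is exponential with rate $\mu_j$. Each member of $\Lambda_j$ lies in the outer ball and has clock at most $\eta$. A terminal $z$ outside the inner ball has clock at most $\eta$ with probability $w(z)/(w(z)+\mu_j)$. Hence
$$\mathbb E|\Lambda_j|\le1+(\mu_{j+1}-\mu_j)/\mu_j=\mu_{j+1}/\mu_j.$$
Also $|\Lambda_j|\le|B(x,2t)|\le\mu_1$, as weights are at least 1. For a tame pair, this gives $\mathbb E|\Lambda_j|\le\mu_j^{1/4}\le2e^{k/4}$. Finally,
$$\Pr[\eta>e^{-3k/4}]\le\exp(-e^{k/4})\le e^{-k/4}.\qquad\square$$

The recursive call sees only the sampled pairs. The next lemma shows that its answer is also good for the other pairs, although it depends on the sample.

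**Lemma 7.** *Let $\mathcal S$ be a finite indexed family of nonempty subsets of a finite set $Z$, with positive weights $w(S)$ of total at most $W$. Let $q>0$ and $0<\theta\le1$. Sample each $S$ independently with probability $p(S)=\min\{1,q\,w(S)\}$. Set $\hat w(S)=w(S)/p(S)$ if $S$ is sampled, and $\hat w(S)=0$ otherwise. For a partition $\Pi$ of $Z$, let $\mathrm{cut}(\Pi)$ consist of the members of $\mathcal S$ that are not contained in a part. Then*
$$\mathbb E\Big[\max_\Pi\big(w(\mathrm{cut}(\Pi))-2\hat w(\mathrm{cut}(\Pi))\big)\Big]\le2\theta W+\frac{2|Z|}{q}\ln\frac1\theta .$$

*Proof.* Every $S$ satisfies
$$\mathbb E\exp\big(q(w(S)/2-\hat w(S))\big)\le1.$$
Indeed, let $a=q\,w(S)$. The expectation equals $e^{-a/2}$ if $a\ge1$, and $e^{a/2}(1-a(1-1/e))\le1$ otherwise.

For $F\subseteq\mathcal S$, let $\Pi_F$ be the finest partition that cuts no member of $F$. Set $C_F=\mathrm{cut}(\Pi_F)$ and $D_F=w(C_F)/2-\hat w(C_F)$. Define
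$$\Phi=\sum_{F\text{ entirely sampled}}\theta^{|F|}e^{qD_F}.$$
The families $F$ and $C_F$ are disjoint, so independence gives
$$\mathbb E\Phi\le\sum_F\prod_{S\in F}\theta p(S)=\prod_S(1+\theta p(S))\le e^{\theta qW}.$$

Now fix the sample and any partition $\Pi$. Start from $F=\varnothing$, and scan the sampled sets that are not cut by $\Pi$. Add such a set to $F$ whenever the current $\Pi_F$ cuts it. Each addition reduces the number of parts, so $|F|\le|Z|$ at the end.

The final $\Pi_F$ refines $\Pi$, and these two partitions cut the same sampled sets. Hence
$$w(\mathrm{cut}(\Pi))-2\hat w(\mathrm{cut}(\Pi))\le2D_F\le\frac2q\Big(\ln\Phi+|Z|\ln\frac1\theta\Big).$$
The right-hand side does not depend on $\Pi$, and $\mathbb E\ln\Phi\le\theta qW$ by Jensen's inequality. $\square$

Call a terminal $x$ *bad* if $\pi$ is not constant on $B(x,t)$. Let $\beta$ be the total weight of the bad terminals. Let $\beta'$ and $W'$ be the analogues of $\beta$ and $W$ for the next instance. Both are zero at level $h$.

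**Lemma 8.** *For every instance,*
$$\mathbb E|U'|\le2t^6e^{-t/4}\rho W,\qquad\mathbb EW'\le(1+4t^2e^{-t/4})W,\qquad\mathbb E\beta\le\frac{3W}{t}+2\,\mathbb E\beta'.$$

*Proof.* The sampling is independent of the clocks. By Lemma 6(3), a tame pair $(x,j)$ of class $k$ contributes at most $w(x)e^{-k/2}\cdot2e^{k/4}\le2w(x)e^{-t/4}$ paths in expectation. The expected number of paths is thus at most $2t^2e^{-t/4}W$. Each path has at most $t^4\rho$ nodes and at most two endpoints. Together with $\mathbb E\hat w(x,j)\le w(x)$, this gives the first two bounds.

Call $(x,j)$ *broken* if $\pi'$ is not constant on $\Lambda_j(x)$. Equivalently, $\pi_j$ is not constant on $B(x,2t)$.

Let $y\in B(x,t)$. Since $x\in B(y,t)$, every label considered by $y$ in line 6 is among the $m$ distinct labels $\pi_1(x),\dots,\pi_m(x)$. Since $B(y,t)\subseteq B(x,2t)$, node $y$ does consider $\pi_j(x)$ whenever $(x,j)$ is not broken. So, if the smallest priority among these $m$ labels belongs to an unbroken pair, then all of $B(x,t)$ chooses that label. The level-$i$ priorities are independent of $\pi_1,\dots,\pi_m$. Therefore
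$$\mathbb E\beta\le\frac1m\,\mathbb E\sum_{(x,j)\text{ broken}}w(x).\tag{1}$$
By Lemma 6(1) and (2), the small and exceptional pairs contribute at most $(t+8)W/m\le2W/t$ to the right-hand side.

For the tame pairs, fix an index $j$ and a class $k$. Let $Z$ be the set of terminals with clock at most $e^{-3k/4}$, so that $\mathbb E|Z|\le We^{-3k/4}$. By Lemma 6(3), the pairs $(x,j)$ of class $k$ with $\Lambda_j(x)\not\subseteq Z$ have expected total weight at most $We^{-k/4}$.

Condition on the clocks, and apply Lemma 7 to the sets $\Lambda_j(x)\subseteq Z$ of class $k$, with weights $w(x)$, $q=e^{-k/2}$, and $\theta=e^{-k/4}$. The lemma covers in particular the partition of $Z$ induced by $\pi'$. Averaging over the clocks gives
$$\mathbb E\sum_x w(x)\le2\,\mathbb E\sum_x\hat w(x,j)+(3+k/2)e^{-k/4}W,\tag{2}$$
where both sums range over the $x$ for which $(x,j)$ is broken and tame of class $k$.

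If $(x,j)$ is sampled, then $x\in X'$, and $\Lambda_j(x)\subseteq X'$ lies within distance $t^4\rho$ of $x$ in $G[U']$. If this pair is also broken, then $x$ is bad in the next instance. By the definition of $w'$,
$$\frac1m\sum_{(x,j)\text{ broken}}\hat w(x,j)\le\beta'.$$
Finally, $\sum_{k\ge t}(3+k/2)e^{-k/4}\le1/t$, because $t\ge t_0$ is large. Summing (2) over $k$ and averaging over $j$ shows that the tame pairs contribute at most $2\,\mathbb E\beta'+W/t$ to (1). $\square$

*Proof of Lemma 5.* A component of $G[U]$ with at most $\rho$ nodes is detected by its nodes in one exchange, and forms a group. Every other node $v$ has $|B_U(v,\rho)|>\rho$.

Each of these other nodes becomes a terminal independently with probability $\min\{1,2/\rho\}$. Each then attaches to a nearest terminal within distance $5\rho$ in $G[U]$, if there is one. A terminal $x$ with $n_x$ attached nodes takes the weight $w(x)=1+n_x/\rho$. This uses $O(1)$ exchanges, and defines an instance of level 0 whose total weight $W_0$ satisfies $\mathbb EW_0\le3|U|/\rho$.

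We run $\mathrm{Label}_0$. Five more exchanges let each attached node learn the label of its terminal. Attached nodes with the same label form a group, and each node still without a group forms a singleton. Finally, we repeat the entire execution with the same random choices, the groups' labels now being part of the initial states. The number of steps is $O(\sum_{i\le h}t_i^3)=O(\log^{12}n)$.

*Item 1.* We claim that, if a call of Algorithm 1 returns $\pi(x)=\pi(y)$, then $x$ has learned the state that $y$ had at the start of the call. The proof is by downward induction on the level.

Equality of the labels means that $\pi'(\ell_j(x))=\pi'(\ell_j(y))$ for a common index $j$. The state of $y$ reaches $\ell_j(y)$ in line 1. Either the two leaders coincide, or both lie in $X'$, and then this state reaches $\ell_j(x)$ in line 4 by induction. It reaches $x$ in line 5. This proves the claim.

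With the exchanges before and after $\mathrm{Label}_0$, every node therefore learns the initial states of all members of its group. In the second execution these states include the labels, so it also learns exactly who the members are.

*Item 2.* Write $U_i$, $W_i$, and $\beta_i$ for the quantities of level $i$. For $t_0$ large, Lemma 8 gives $\mathbb EW_i\le2\,\mathbb EW_0\le6|U|/\rho$. Since $t_i\ge4^it_0$, it also gives
$$\mathbb E\beta_0\le\sum_{i\le h}2^i\,\frac{3\,\mathbb EW_i}{t_i}\le\frac{36|U|}{t_0\,\rho}.$$

Let $v$ lie in a component with more than $\rho$ nodes. With probability at least $1-e^{-2}$, it is attached to a terminal $x$ within distance $\rho$. In that case, every node of $B_U(v,4\rho)$ is attached to a terminal in $B(x,10)$. So this ball lies in one group unless $x$ is bad. At most $\rho\beta_0$ nodes are attached to bad terminals. The expectation in item 2 is thus at most $(e^{-2}+36/t_0)|U|\le|U|/4$.

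*Item 3.* If $i$ is the largest index with $v\in U_i$, then $b(v)=O(t_i^3)$. By Lemma 8, $\mathbb E|U_{i+1}|\le12t_i^6e^{-t_i/4}|U|$. Hence
$$\mathbb E\sum_vb(v)^2=O\Big(\sum_it_i^6\,\mathbb E|U_i|\Big)=O\Big(t_0^6+\sum_it_i^{30}e^{-t_i/4}\Big)|U|=O(|U|).\qquad\square$$

### 2.3 Serving Every Node

The $\rho$-protocol $\mathrm{Serve}_\rho$ consists of $J=\lceil c\log_2n\rceil$ *passes*, where $c\ge2$ is a constant. Initially, all nodes are *pending*, and $A_1=V$.

Pass $s$ applies Lemma 5, with fresh randomness, to the active set $A_s$. A pending node $v$ is *served* if $B_V(v,2\rho)$ is contained in its group, and it then stops pending. The members of a group can all determine which of them are served, since they know each other's neighbors.

Let $A_{s+1}$ be the union of the balls $B_V(v,2\rho)$ of the nodes that are still pending. These balls lie in $A_s$, so they are also balls of $G[A_s]$. Two exchanges thus let each node know whether it belongs to $A_{s+1}$, and this set is pushed. After the last pass, the nodes of $A_{J+1}$ perform four exchanges.

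Let $L=O(\log^{13}n)$ be the number of steps of $\mathrm{Serve}_\rho$. It does not depend on $\rho$.

**Lemma 9.** *In $\mathrm{Serve}_\rho$, we have $\mathbb E|A_s|\le4^{1-s}|V|$ for all $s\le J+1$, and $\mathbb E\sum_vb(v)^2=O(|V|)$, uniformly in $\rho$.*

*Proof.* A node $u\in A_{s+1}$ belongs to some ball $B_{A_s}(v,2\rho)$ that is not contained in a group of pass $s$. Then $B_{A_s}(u,4\rho)$ is not contained in a group either. Lemma 5(2) gives $\mathbb E|A_{s+1}|\le\mathbb E|A_s|/4$.

Let $b_s(v)$ be the activity of $v$ in pass $s$, counting the last four exchanges in pass $J$. By the Cauchy–Schwarz inequality, $b(v)^2\le\sum_s2^sb_s(v)^2$. Lemma 5(3) then gives
$$\mathbb E\sum_vb(v)^2=O\Big(\sum_s2^s\,4^{1-s}|V|\Big)=O(|V|).\qquad\square$$

### 2.4 Doubling the Scale

Set $\delta=1/L^2$, and $R_\rho=2\rho\lceil1+\log_{1+\delta}n\rceil=O(\rho L^2\log n)$.

A *$\rho$-cover* of $U\subseteq V$ is a family of subsets of $U$, called *clusters*, with repetitions allowed. Each cluster induces a connected graph of radius at most $R_\rho$, and each ball $B_U(v,\rho)$ is contained in a cluster. The *load* of a node is the number of clusters containing it. The cover is *known* if every node knows $G[K]$ for each cluster $K$ containing it.

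The next lemma is the standard ball-carving argument [2]. Nodes use it only as an internal computation.

**Lemma 10.** *Every $U\subseteq V$ has a $\rho$-cover whose cluster sizes sum to at most $(1+\delta)|U|$.*

*Proof.* Start with $Y=U$. While $Y\ne\varnothing$, let $z$ be its node with the smallest identifier. Let $r\ge0$ be the least multiple of $2\rho$ such that
$$|B_Y(z,r+2\rho)|\le(1+\delta)|B_Y(z,r)|.$$
Then $r\le2\rho\log_{1+\delta}n$. Make $B_Y(z,r+2\rho)$ a cluster, and remove $B_Y(z,r)$ from $Y$.

The removed sets partition $U$, which gives the size bound. Now consider the first removed set that meets a given ball $B_U(v,\rho)$. Just before this removal, the whole ball lies in $Y$. It is therefore contained in the corresponding cluster. $\square$

**Lemma 11.** *Given a known $\rho$-cover of $V$ with loads $\lambda(v)$, a $\rho$-protocol with at most $L$ steps can be executed in a fixed number $O(LR_\rho)$ of rounds, with energy $O\big(\sum_v\lambda(v)(b(v)+1)\big)$.*

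*Proof.* We maintain a known $\rho$-cover, with loads $\lambda_U$, for each set $U$ on the stack. Each step is allotted the same number $O(R_\rho)$ of rounds.

The members of a cluster agree on a spanning tree of depth at most $R_\rho$. They share their states by a convergecast and a broadcast, scheduled according to depth as in [5]. This wakes a node at most four times per cluster. All clusters work in parallel, since messages are unbounded. This implements an exchange.

To push $U'\subseteq U$, the members of each cluster $K$ learn $K\cap U'$ in the same way. They all compute the cover of $K\cap U'$ given by Lemma 10. Together, these covers form a $\rho$-cover of $U'$. Indeed, if $B_U(v,\rho)\subseteq K$ and $v\in U'$, then $B_{U'}(v,\rho)=B_{K\cap U'}(v,\rho)$.

A pop needs no communication. As the sequence of steps is fixed, a node outside $U'$ knows when it will be active again, and sleeps until then.

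It remains to control the growth of the loads. Let $M=\sum_{v\in V}\lambda(v)$, and let $\xi_U=\sum_{v\in U}(\lambda_U(v)-\lambda(v))$. A push does not decrease the load of any node of $U'$, so all terms of $\xi_U$ are nonnegative. By Lemma 10,
$$\xi_{U'}\le\xi_U+\delta\sum_{v\in U'}\lambda_U(v)\le\xi_U+\delta(M+\xi_U).$$
Thus $M+\xi_U\le(1+\delta)^LM\le(1+2/L)M$ for every set on the stack. An exchange or a push with active set $U$ therefore has energy $O(\sum_{v\in U}\lambda(v)+M/L)$. Summing over the steps proves the lemma. $\square$

An execution of $\mathrm{Serve}_\rho$ yields a known $2\rho$-cover $\mathcal K_{2\rho}$ of $V$. Each group $\Gamma$ of each pass contributes the $2\rho$-cover of $\Gamma$ given by Lemma 10. This covers the balls of all served nodes. Each node $v$ that is still pending at the end contributes the cluster $B_V(v,2\rho)$, which its members learn during the last four exchanges.

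**Lemma 12.** *Given $\mathcal K_{2\rho}$, the protocol $\mathrm{Serve}_{2\rho}$ can be executed in a fixed number $O(\rho L^3\log n)$ of rounds, with expected energy $O(|V|)$. The same holds for a single exchange at scale $2\rho$. The expectation includes the choice of $\mathcal K_{2\rho}$, and the constants do not depend on $\rho$.*

*Proof.* Write the load of $v$ in $\mathcal K_{2\rho}$ as $a(v)+\xi(v)$, where $a(v)$ is the number of passes of $\mathrm{Serve}_\rho$ in which $v$ takes part. Then $\xi(v)\ge0$. Since $a(v)$ is at most the activity of $v$ in $\mathrm{Serve}_\rho$, Lemma 9 gives $\mathbb E\sum_va(v)^2=O(|V|)$. By Lemmas 9 and 10,
$$\mathbb E\sum_v\xi(v)\le\delta\sum_{s\le J}\mathbb E|A_s|+n\,\mathbb E|A_{J+1}|=O(|V|/L).$$
These estimates concern the protocol $\mathrm{Serve}_\rho$ itself, and not the cover that was used to execute it. So the constants do not accumulate from one scale to the next.

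Let $b(v)\le L$ be the activity of $v$ in the protocol to be executed. By Lemma 11, the energy is at most a constant times
$$\sum_va(v)^2+\sum_v(b(v)+1)^2+(L+1)\sum_v\xi(v).$$
Each of the three terms has expectation $O(|V|)$. $\square$

### 2.5 Proofs of the Upper Bounds

Given an integer $r\ge1$, let $\rho$ be the least power of two with $\rho\ge r$. If $\rho=1$, then $\rho$-protocols can be run directly. Otherwise, run $\mathrm{Serve}_1$ directly, and then $\mathrm{Serve}_2,\mathrm{Serve}_4,\dots$ using Lemma 12, until $\mathcal K_\rho$ is known. We can then execute $\mathrm{Serve}_\rho$, or a single exchange at scale $\rho$. Altogether, this takes
$$\text{a fixed number }O(rL^3\log n)\text{ of rounds, and expected energy }O(|V|(1+\log r)).\tag{3}$$

*Proof of Theorem 1.* Take $r=T$, and execute $\mathrm{Serve}_\rho$. The state of a node includes its input, its random bits for $\mathcal A$, and its current memory.

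In each pass, the members of a group all simulate $\mathcal A$ on the nodes served in that group, in increasing order of identifier, and update their own memories. They can do so by Lemma 5(1), because the $T$-ball of each served node lies in the group. The groups of a pass are disjoint, so their simulations do not interfere.

After the last pass, the nodes of $A_{J+1}$ stay awake for $n$ rounds and learn their components in $G[A_{J+1}]$. Each component then processes its pending nodes in the same way. By Lemma 9, this adds $O(|V|)$ expected energy, and it is needed with probability at most $n^{1-2c}$. All other nodes terminate.

The outputs are always those of a sequential execution of $\mathcal A$. Its order depends only on $G$, the identifiers, and the random choices of our protocols. The two bounds follow from (3). $\square$

*Proof of Theorem 3.* Fix the random bits of $\mathcal A$, and let $T_v\ge1$ be the round in which $v$ terminates. We proceed in epochs $i=0,1,\dots$. Epoch $i$ simulates the next $r_i=\min\{T,2^{2^i}\}$ rounds of $\mathcal A$, and the first epoch with $r_i=T$ is the last one.

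Let $V_i$ be the set of nodes that have not terminated before epoch $i$. We apply (3) to $G[V_i]$, keeping the same upper bound $n$. Each $v\in V_i$ thereby learns the states in $B_{V_i}(v,r_i)$, which determine its next $r_i$ rounds. The expected energy of the epoch is $O(2^i|V_i|)$.

If $v\in V_i$ with $i\ge1$, then $T_v>2^{2^{i-1}}$. The expected total energy is therefore $O(\sum_v(1+\log T_v))$. Averaging over the random bits of $\mathcal A$ and applying Jensen's inequality gives $O(|V|(1+\log\bar T))$. Since $\sum_ir_i=O(T)$, the round complexity is $T\cdot\mathrm{poly}\log n$. $\square$

## 3 Lower Bound

In this section we prove Theorem 4. We may assume that $T$ exceeds a large constant.

Number the nodes of each path consecutively, and assign the ports consistently from left to right. Give each node an independent *seed*, made of its random bits and a uniform identifier in $\{1,\dots,n^3\}$. Two identifiers collide with probability at most $1/(2n)$. We run the algorithm in that case too, and a node halts if its next action is undefined.

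We track the set $I_v(\tau)$ of nodes that may have influenced $v$ by the end of round $\tau$, including through silence. Let $I_v(0)=\{v\}$. If $v$ is awake in round $\tau$, then $I_v(\tau)$ is the union of $I_u(\tau-1)$ over $u=v$ and all neighbors $u$ of $v$, awake or not. Otherwise, $I_v(\tau)=I_v(\tau-1)$. Induction on $\tau$ gives two facts.

- **(a)** Changing seeds outside $I_v(\tau)$ changes neither $I_v(\tau)$ nor the history of $v$ up to round $\tau$.
- **(b)** If $z\in I_v(\tau)$, then $z\in I_u(\tau-1)$ for every $u$ strictly between $z$ and $v$.

We only consider windows $[v-k,v+k]$ that avoid the endpoints of the path. Let $\tau_k(v)$ be the first round in which $I_v$ is not contained in this window, or $\infty$ if there is none. By (a), $\tau_k(v)$ is a function of the seeds in the window, and this function is the same for all $v$. When $\tau_k(v)=\infty$, the same is true of the output of $v$.

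**Lemma 13.** *If $1\le k\le T/960$ and $v$ is at distance at least $T/4$ from both endpoints of its path, then $\Pr[\tau_k(v)<\tau_{120k}(v)]\ge1/20$.*

*Proof.* We first show that $\Pr[\tau_k(v)<\infty]\ge1/10$. Suppose not, and take two nodes at distance $2k+1$ near the middle of a path. Their windows are disjoint. Each of them has $\tau_k=\infty$ with probability more than $9/10$, and then has one of three outcomes: color 1, color 2, or no valid output.

By independence and identical distribution, the two nodes have the same outcome with probability at least $(9/10)^2/3=0.27$. As their distance is odd, the algorithm then fails. This contradicts the bound $1/10+1/(2n)$ on its failure probability.

Next, suppose that $\tau_k(v)=\tau_{120k}(v)<\infty$. In that round, $I_v$ contains a node at distance more than $120k$ from $v$, say on the left. By (b),
$$\tau_k(v-3ki)<\tau_k(v)\qquad\text{for }i=1,\dots,39.$$
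The 40 variables involved have disjoint windows, so they are independent and identically distributed. A given one of them is the strict maximum with probability at most $1/40$. The right side is symmetric. Hence
$$\Pr[\tau_k(v)<\tau_{120k}(v)]\ge\frac1{10}-\frac2{40}=\frac1{20}.\qquad\square$$

Let $H=\lfloor\log_{120}(T/8)\rfloor$. For $v$ as in Lemma 13, let $N_v$ be the number of indices $0\le i<H$ such that $\tau_{120^i}(v)<\tau_{120^{i+1}}(v)$. For these indices, the rounds $\tau_{120^i}(v)$ are finite and distinct, and $v$ is awake in each of them.

Lemma 13 gives $\mathbb EN_v\ge H/20$. Since $N_v\le H$, executions with colliding identifiers contribute at most $H/(2n)$ to this expectation. At least a third of the nodes satisfy the hypothesis of the lemma. Averaging over the assignments of distinct identifiers, we find one for which the expected average awake complexity is $\Omega(H)=\Omega(\log T)$. $\square$

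## 4 Conclusion

With randomization and unbounded messages, constant average awake complexity is achievable for every greedy algorithm of constant locality. For locality $T\ge2$, the best general bound is $\Theta(\log T)$, and it is attained within $T\cdot\mathrm{poly}\log n$ rounds.

This extends the average awake bound and the round bound of [11] from list-coloring to all greedy problems of constant locality. It does not extend their worst-case bound, because the few nodes that reach the last levels of Algorithm 1 stay awake for polylogarithmically many rounds. Can their work be shared, so that every such problem also gets $O(\log\log n)$ worst-case awake complexity? And can maximal matching be solved with constant average awake complexity using $O(\log n)$-bit messages?

## References

[1] J. Augustine, W. K. Moses Jr., and G. Pandurangan. Awake complexity of distributed minimum spanning tree. SIROCCO 2024.

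[2] B. Awerbuch and D. Peleg. Sparse partitions. FOCS 1990.

[3] A. Balliu, P. Fraigniaud, D. Olivetti, and M. Rabie. Solving sequential greedy problems distributedly with sub-logarithmic energy cost. arXiv:2410.20499, 2024.

[4] A. Balliu, M. Ghaffari, F. Kuhn, and D. Olivetti. Node and edge averaged complexities of local graph problems. PODC 2022.

[5] L. Barenboim and T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. DISC 2021.

[6] A. Z. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[7] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[8] Y.-J. Chang, V. Dani, T. P. Hayes, Q. He, W. Li, and S. Pettie. The energy complexity of broadcast. PODC 2018.

[9] S. Chatterjee, R. Gmyr, and G. Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. PODC 2020.

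[10] V. Dani and T. P. Hayes. How to wake up your neighbors: safe and nearly optimal generic energy conservation in radio networks. DISC 2022.

[11] F. Dufoulon, P. Fraigniaud, M. Rabie, and H. Zheng. Distributed coloring in the SLEEPING model. arXiv:2405.10058, 2024.

[12] F. Dufoulon, W. K. Moses Jr., and G. Pandurangan. Distributed MIS in $O(\log\log n)$ awake complexity. PODC 2023.

[13] F. Dufoulon, G. Pandurangan, and P. Robinson. Tight energy lower bounds for distributed graph algorithms. DISC 2026. arXiv:2608.18992.

[14] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC 2003.

[15] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. STOC 2017.

[16] M. Ghaffari and J. Portmann. Average awake complexity of MIS and matching. SPAA 2022. arXiv:2305.06120.

[17] M. Ghaffari and A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. PODC 2024.

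[18] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. Journal of the ACM 42(2), 1995.

[19] N. Linial and M. Saks. Low diameter graph decompositions. Combinatorica 13(4), 1993.

[20] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
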